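# Contextual bandits with convex knapsacks need polynomially many batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Devanur (2014) introduced a linear contextual version of bandits with concave rewards and convex knapsacks, in which every component of the outcome vector has its own contexts. Their UCB algorithm has normalized average regret $\tilde O(n/\sqrt T)$ in every $L_q$ norm, as for a scalar linear bandit of dimension $n$, but it solves a new convex program after every observation. We determine how far this adaptivity can be reduced. For fixed $n$, with $m$ arms, $r$ batches and $q\ge2$, the optimal regret is

$$\tilde\Theta\left(\frac1{\sqrt T}+\frac{T^{-1/q}}{r}\min\Big\{1,\frac{\log m}{r}\Big\}^{1-1/q}\right),$$

provided $r$ is at least polylogarithmic and $m$ is at least a fixed power of $T$. The Euclidean norm is therefore a threshold. Polylogarithmically many batches preserve the sequential rate for $q\le2$, whereas $\tilde\Theta(T^{1/2-1/q})$ are necessary and sufficient for $q>2$. The polynomial lower bound holds with one-dimensional contexts that never change and outcomes that have no noise.

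## 1. Introduction

Stochastic bandit problems usually require very little adaptivity. In the multi-armed bandit problem, an algorithm can divide $T$ plays into $O(\log\log T)$ batches, look at outcomes only between batches, and still have near-optimal regret. The same is true for linear bandits, and for bandits with knapsacks (BwK) when the budgets are proportional to $T$. This matters when feedback is slow or when each update is expensive.

Agrawal and Devanur (2014) generalized these problems to bandits with concave rewards and convex knapsacks (BwCR). There the outcomes are vectors, and their average should maximize a concave function while lying in a convex set. In the linear contextual version, each component of the outcome is a separate linear model with its own contexts. The normalized regret of their UCB algorithm does not depend on the number of arms, and depends only logarithmically on the number of components. In this sense the general problem is no harder than a single linear bandit. Each update, however, is a large convex program, and much of their paper is devoted to making updates cheaper. It is natural to hope that updates can also be made rare.

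In this paper we show that they cannot. For every $L_q$ norm with $q>2$, any algorithm that matches their bound up to logarithmic factors needs polynomially many batches. It must also change its distribution over arms polynomially often, even if it sees every outcome immediately. The obstruction already appears in their sensor network example.

We also give one algorithm that matches the lower bound for all $q$ simultaneously, including its dependence on the number of arms. Together, the two results determine the tradeoff between regret and adaptivity up to logarithmic factors, for every fixed context dimension.

## 2. Preliminaries and main results

### 2.1 Linear contextual BwCR

There are $m\ge2$ arms and a known horizon $T$. Playing arm $i$ at time $t$ produces a vector $v_t\in[0,1]^d$, drawn independently from a fixed distribution whose mean is column $i$ of a matrix $V$. Its entries are

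$$V_{ji}=b_{ji}\cdot w_j,$$

where the contexts $b_{ji}\in\mathbb R^n$ are known and the weights $w_j\in\mathbb R^n$ are unknown. We use the normalization $\|b_{ji}\|_2\le1$ and $\|w_j\|_2\le\sqrt n$.

We are given a closed convex set $S$ and a concave function $f$ on $[0,1]^d$ that is $L$-Lipschitz in the $L_q$ norm. Some distribution $p$ over arms is assumed to satisfy $Vp\in S$, and $p^*$ maximizes $f(Vp)$ among these. With $\bar v=\frac1T\sum_tv_t$, define

$$\text{avg-regret}_1=f(Vp^*)-f(\bar v),\qquad \text{avg-regret}_2=\min_{s\in S}\|\bar v-s\|_q .$$

We summarize both by the normalized regret

$$R=\frac{\max\{\text{avg-regret}_1/L,\ \text{avg-regret}_2\}}{\|\mathbf 1_d\|_q}.$$

The contextual guarantee of Agrawal and Devanur is $R=\tilde O(n/\sqrt T)$ with probability $1-\delta$. Following them, we write BwC for the case without an objective and BwR for the case without constraints.

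### 2.2 Batches

An *$r$-batch algorithm* divides its plays into at most $r$ consecutive batches. The length of a batch and the arms in it may depend on private randomness and on all outcomes of earlier batches. They may not depend on outcomes of the current batch. Computation and memory are unrestricted.

### 2.3 Summary of Results

Our main result (Theorem 5) is that for $q\ge2$ and $m\ge(2T)^{36}$, every $r$-batch algorithm has an instance with $n=1$ and $d=T^{O(1)}$ on which

$$R=\tilde\Omega\left(\frac1{\sqrt T}+\frac{T^{-1/q}}{r}\min\Big\{1,\frac{\log m}{r}\Big\}^{1-1/q}\right)$$

with probability at least $1/2$. The exponent 36 is not optimized.

Conversely (Theorem 7), once $r$ exceeds a constant times $n\log^3T$, there is an $r$-batch algorithm with

$$R=\tilde O\left(\frac n{\sqrt T}+\frac nr\Big(\frac{n^2}{T}\Big)^{1/q}\min\Big\{1,\frac{n\log m}{r}\Big\}^{1-1/q}\right)\tag{1}$$

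for $q\ge2$, and $R=\tilde O(n/\sqrt T)$ for $q\le2$.

For fixed $n$, the worst-case number of batches needed for $R=\tilde O(1/\sqrt T)$ is therefore as follows, up to logarithmic factors.

| | $1\le q\le2$ | $2<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| any number of arms | polylogarithmic | $T^{1/2-1/q}$ | $T^{1/2}$ |
| polynomially many arms | polylogarithmic | $T^{(q-2)/(4q-2)}$ | $T^{1/4}$ |

We do not determine the optimal logarithmic factors, or the optimal dependence of the second term of (1) on $n$.

### 2.4 Related Work

For multi-armed bandits, $\Theta(\log\log T)$ batches are necessary and sufficient (Cesa-Bianchi et al. 2013; Perchet et al. 2016; Gao et al. 2019). To our knowledge, this was also the best published lower bound for the model studied here. Ruan et al. (2021) obtain $O(\log\log T)$ batches for linear bandits with stochastic contexts. The closest work is that of Simchi-Levi et al. (2019), who treat BwK with a fixed number of arms and resources and with budgets proportional to $T$. They find that resource constraints leave the optimal regret exponent unchanged for every number of batches. Section 4.3 shows that this fails in the contextual model.

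Abbasi-Yadkori et al. (2011) update a linear UCB algorithm only when the determinant of its Gram matrix doubles. This rule makes $O(n\log T)$ updates if all components share their contexts, and $O(dn\log T)$ updates in general. A polynomial lower bound must therefore use many components with different contexts.

Polynomial lower bounds on adaptivity are known in other settings. Han et al. (2020) prove one for adversarially changing contexts, where the determinant rule nevertheless needs few updates. Lyu and Huang (2026) prove one for Lipschitz bandits with limited memory. Haghtalab et al. (2025) prove one in an oracle model for multi-distribution learning. Our bound is information-theoretic and concerns a fixed environment.

Our construction uses pointer chasing (Papadimitriou and Sipser 1984; Nisan and Wigderson 1993) and a sampler for weak random sources (Zuckerman 1997). The algorithm builds on the optimistic program of Agrawal and Devanur. Counting the batches in which a Gram matrix grows substantially is an established technique; see Chan et al. (2021). Entropic steps over optimistic feasible sets were used for constrained bandits by Bernasconi et al. (2024).

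### 2.5 Relative entropy

Write $D(p\|p')=\sum_ip_i\ln(p_i/p'_i)$. We use the standard inequality

$$\sum_i\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2\le\min\{2,D(p\|p')\}.\tag{2}$$

We also use the three-point inequality (Csiszár 1975; Chen and Teboulle 1993). Appendix A gives a proof that covers boundary points.

**Lemma 1.** *Let $\Lambda$ be a convex function on a convex set $P$ of distributions, and let $\eta>0$. Suppose $p^+$ minimizes $\Lambda+\eta D(\cdot\|p')$ over $P$, with finite value. Then for all $p\in P$,*

$$\Lambda(p^+)+\eta D(p^+\|p')+\eta D(p\|p^+)\le\Lambda(p)+\eta D(p\|p').$$

### 2.6 Notations

For $x\in\mathbb R^k$, let $|x|_q=\|x\|_q/\|\mathbf 1_k\|_q$. This is nondecreasing in $q$. We write $x_+=\max\{x,0\}$ and $\|b\|_A=\sqrt{b^\top Ab}$, and take $1/\infty=0$. A tilde hides factors polylogarithmic in $n,d,T,1/\delta$. It never hides dependence on $m$.

## 3. Applications

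Before the general construction, we show its main idea on the sensor network problem of Agrawal and Devanur (2014, Section 3).

There are $m$ sensors, each covering a known set of points, and there may be exponentially many points. A reading from sensor $i$ succeeds with unknown probability $w_i$. The outcome is the $i$th unit vector on success and zero otherwise. Every point should receive $\kappa T$ successful readings, so $S$ consists of the vectors whose sum over the sensors covering each point is at least $\kappa$. This is a contextual instance with $n=1$, $d=m$ and $b_{ji}=\mathbb 1[i=j]$.

**Proposition 2.** *Let $1\le r\le T$, $h=\lceil\log_2(2rT)\rceil$ and $J=(r+1)h$. For every $r$-batch algorithm there is a feasible sensor instance, with $T^{O(1)}$ sensors and $\kappa=1/J$, on which the following holds with probability at least $1/2$. Some point receives no successful reading, and the $L_\infty$ distance from $\bar v$ to $S$ is at least $1/(J(J+1))$.*

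*Proof.* For $0\le k\le r$ and $x\in\{0,1\}^h$, take a complete binary tree $\mathcal T_{k,x}$ of depth $h$, directed away from its root. For $k<r$, identify its leaf $y$ with the root of $\mathcal T_{k+1,y}$. Identify all leaves at level $r$ with one sink. The source is the root of $\mathcal T_{0,0}$.

The sensors are the edges. The points are the vertex sets that contain the source but not the sink, and an edge covers the sets that it leaves. At each vertex other than the sink, a fair coin selects one outgoing edge that always succeeds. The other always fails.

The working edges define a path of length $J$ from source to sink, through trees $\mathcal T_{k,x_k^*}$. The uniform distribution on this path is feasible.

Let $\mathcal E_k$ be the event that the first $k$ batches read no sensor in $\mathcal T_{k,x_k^*}$. Thus $\mathcal E_0$ always holds. Condition on the algorithm's randomness, on the coins in all trees below level $k$, and on the coins in all trees touched by the first $k$ batches. This determines $\mathcal E_k$ and batch $k+1$. On $\mathcal E_k$, the string $x^*_{k+1}$ is still uniform. The first $k+1$ batches touch at most $T$ trees, so

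$$\Pr[\mathcal E_k\setminus\mathcal E_{k+1}]\le T2^{-h}\le1/(2r).$$

Hence $\Pr[\mathcal E_r]\ge1/2$, and the same holds for some fixed choice of the coins.

Consider the point consisting of the $J$ path vertices other than the sink. It is covered by at most $J$ failing edges and by the last edge of the path. On $\mathcal E_r$ that last edge is never read. So $\bar v$ vanishes on at most $J+1$ coordinates whose sum must be at least $1/J$. ∎

By (1), this $\tilde\Omega(1/r^2)$ bound is tight. For networks with polynomially many sensors, $L_\infty$ regret $\tilde O(1/\sqrt T)$ takes $\tilde\Theta(T^{1/4})$ batches.

## 4. The lower bound

Proposition 2 loses in two places. Each arm covers only one edge of the path, which costs a factor $r$. Also, the violated components are a tiny fraction of all components, which is costly when $q<\infty$. We repair the first loss by letting an arm cover a long part of the path. We repair the second by encoding the whole path in a table of bits that is only a constant factor larger than what an algorithm can read.

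Assume $T\ge16$, $r\le\sqrt T$ and $m\ge(2T)^{36}$. Set

$$h=12\lceil\log_2T\rceil,\qquad K=\min\Big\{r+1,\Big\lfloor\frac{\log_2m}{3h}\Big\rfloor\Big\},\qquad G=\Big\lceil\frac{r+1}K\Big\rceil,$$

and let $M=GK$ and $W=192TK$. Then $K\ge1$, $\ r+1\le M\le3r\le T$, and $2MW\le384T^3\le2^{h/2}$.

### 4.1 A hidden walk

The table has $h$ rows of $W$ cells. Given maps $E_l:\{0,1\}^h\to[W]$ for $l\in[h]$, the *cells of* a string $x$ are the $h$ cells $(l,E_l(x))$. A set of cells *covers* $x$ if it contains at least half of the cells of $x$.

**Lemma 3.** *The maps can be chosen so that every set with at most $W/64$ cells in each row covers at most $W$ strings.*

*Proof.* Choose all values $E_l(x)$ independently and uniformly. A fixed set covers each string with probability at most $2^h64^{-h/2}=4^{-h}$, independently across strings. It therefore covers $W+1$ strings with probability at most $(2^h4^{-h})^{W+1}=2^{-h(W+1)}$. There are only $2^{hW}$ sets. ∎

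Fix such maps, which are known to the algorithm. Fill the table with independent fair bits $\xi(l,c)$, and define a walk by

$$x_0^*=0,\qquad x^*_{k+1}=\big(\xi(l,E_l(x_k^*))\big)_{l\in[h]}.$$

**Lemma 4.** *Consider a randomized procedure that reads cells in at most $M-1$ adaptive rounds, and reads at most $2TK$ cells of each row in total. With probability at least $1/2$, some cell of $x^*_{M-1}$ is never read.*

*Proof.* Fix the procedure's randomness. Let $Q_k$ consist of the cells read in the first $k$ rounds and the cells of $x_0^*,\dots,x^*_{k-1}$. It has at most $2TK+M\le W/64$ cells in each row.

Expose the bits in $Q_1,Q_2,\dots$ in order. The bits in $Q_k$ determine $x_k^*$ and the reads of round $k+1$, so they determine the set $Q_{k+1}$. Given these bits, all other bits remain independent and fair.

Let $\mathcal E_k$ be the event that $Q_k$ does not cover $x_k^*$. Since $Q_0$ is empty, $\mathcal E_0$ holds. On $\mathcal E_k$, more than $h/2$ bits of $x^*_{k+1}$ are unexposed, so it takes any given value with conditional probability at most $2^{-h/2}$. The set $Q_{k+1}$ is already determined and covers at most $W$ strings. Thus

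$$\Pr[\mathcal E_k\setminus\mathcal E_{k+1}]\le W2^{-h/2}\le1/(2M).$$

Summing over $k$ gives $\Pr[\mathcal E_{M-1}]\ge1/2$. ∎

### 4.2 The instance

**Arms.** Take a directed multigraph with vertices $(g,x)$, for $0\le g<G$ and $x\in\{0,1\}^h$, together with a sink. The source is $(0,0)$. There is an arm $(g;x_0,\dots,x_K)$ for every $0\le g<G$ and every sequence of $K+1$ strings. We view it as an edge with tail $(g,x_0)$. Its head is $(g+1,x_K)$ if $g<G-1$, and the sink otherwise.

There is also an idle arm. This makes $G2^{h(K+1)}+1\le2^{3hK}\le m$ arms, and we add copies of the idle arm to reach $m$.

There are $d=2d'$ components, with $d'=4^h$. The context dimension is $n=1$, and every outcome equals its mean.

**Test components.** For each cell $(l,c)$ and bit $a$ there is a test $(l,c,a)$, whose unknown weight is $\mathbb 1[a\ne\xi(l,c)]$. The context of arm $(g;x_0,\dots,x_K)$ in this test is 1 if

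$$c=E_l(x_{k-1})\ \text{ and }\ a=(x_k)_l\quad\text{for some }1\le k\le K,$$

and is 0 otherwise. The idle arm has context 0. Among the first $d'$ components, each test is repeated $\lfloor d'/(2hW)\rfloor\ge d'/(4hW)$ times, and the remainder are identically zero.

**Flow components.** Assign to each vertex $u$ a different row $\chi_u\in\{\pm1\}^{d'}$ of a Hadamard matrix. This is possible since $G2^h+1\le d'$. The last $d'$ components have weight 1. In these components, an edge has the vector of contexts

$$\tfrac12\mathbf 1+\tfrac14(\chi_{\rm head}-\chi_{\rm tail}),$$

and the idle arm has $\frac12\mathbf 1$.

**Target.** Let $\phi=\lfloor T/G\rfloor/T\ge1/(2G)$. The set $S$ is the single point

$$s=\Big(\mathbf 0,\ \tfrac12\mathbf 1+\tfrac\phi4(\chi_{\rm sink}-\chi_{\rm source})\Big).$$

Call the $G$ arms $(g;x^*_{gK},\dots,x^*_{(g+1)K})$ *good*. They have outcome zero in all tests and form a path from source to sink. Playing each $\lfloor T/G\rfloor$ times, and idling otherwise, gives $\bar v=s$ exactly. In particular, the instance is feasible for every table.

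**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $T\ge16$, $r\ge1$, $m\ge(2T)^{36}$ and $q\in[2,\infty]$. For every $r$-batch algorithm there is a contextual BwC instance, with $m$ arms, $n=1$ and $d=T^{O(1)}$, on which with probability at least $1/2$,*

$$R\ge c\left(\frac1{\sqrt T}+\frac{T^{-1/q}}{r\log T}\min\Big\{1,\frac{\log m}{r\log T}\Big\}^{1-1/q}\right).$$

*Proof.* It suffices to give an instance for each term.

For the first term, let every arm return $\mathbf 0$ or $\mathbf 1_d$ with equal probability, and let $S=\{\frac12\mathbf 1_d\}$. Each value of a Binomial$(T,1/2)$ variable has probability at most $1/\sqrt T$. Hence $R\ge1/(8\sqrt T)$ with probability at least $1/2$. This settles the case $r>\sqrt T$.

For $r\le\sqrt T$, use the instance above. The outcome of an arm depends only on the cells of its strings $x_0,\dots,x_{K-1}$. The algorithm is thus a procedure of the kind in Lemma 4, and playing the last good arm reads all cells of $x^*_{M-1}$. So there is a fixed table for which, with probability at least $1/2$, the last good arm is never played. Assume this event, and write $\bar v-s=(y,z)$, split into test and flow components.

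Let $U=\{(g,x^*_{gK}):0\le g<G\}$. Let $\mathrm{in}$ and $\mathrm{out}$ be the fractions of plays that enter and leave $U$. Put $\chi=\sum_{u\in U}\chi_u$. Orthogonality gives $|\chi|_2=\sqrt G$ and

$$\frac4{d'}\,\chi\cdot z=\mathrm{in}-\mathrm{out}+\phi .$$

By Cauchy–Schwarz,

$$\mathrm{out}\ge\phi-4\sqrt G\,|z|_2.\tag{3}$$

Let $Z$ be the set of tests of weight 1 at the cells of $x_0^*,\dots,x^*_{M-1}$, so that $Z$ has at most $Mh$ elements. A played arm that leaves $U$ has $x_0=x^*_{gK}$. It is not good, since the only good arm leaving $U$ is the last one. At the first $k$ with $x_k\ne x^*_{gK+k}$, it gives a wrong bit for a cell of $x^*_{gK+k-1}$. It therefore has outcome 1 in some test of $Z$. Taking one copy of each test, we obtain

$$\sum_{j\in Z}y_j\ge\mathrm{out}.$$

If $|z|_2\le\phi/(8\sqrt G)$, then (3) gives $\mathrm{out}\ge1/(4G)$. Hölder's inequality and the repetition of the tests give

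$$|y|_q\ge(4hW)^{-1/q}\,\frac{(Mh)^{1/q-1}}{4G}=\frac1{4GMh}\Big(\frac G{768T}\Big)^{1/q}.$$

Otherwise $|z|_q\ge|z|_2\ge1/(16G^{3/2})$. This is at least the same quantity, because $Mh\ge4\sqrt G$ and $G\le T$. In both cases

$$R\ge2^{-1/q}\max\{|y|_q,|z|_q\}\ge\frac{T^{-1/q}\,G^{-(1-1/q)}}{160\,Mh}.$$

Finally, $M\le3r$, $\ h=O(\log T)$, and $1/G=K/M\ge\min\{1,\log_2m/(18hr)\}$. ∎

### 4.3 Extensions

**Concave rewards.** Remove the constraint from the instance of Section 4.2 and set $f(x)=1-|x-s|_q$. The second term of Theorem 5 then holds for BwR. Since a policy that knows the table attains $f=1$, it also holds against the optimal dynamic policy.

**Rare updates.** Suppose an algorithm sees every outcome immediately and draws its arm from a distribution $p_t$. Suppose it changes $p_t$ at most $r-1$ times, at moments of its own choosing.

While $p_t$ stays fixed, we can draw arms in advance in groups of sizes $1,2,4,\dots$, read the cells of one group per round, and discard unused draws. This simulation uses at most $2T$ arms and $r\lceil\log_2(2T)\rceil$ rounds, so Lemma 4 applies. Theorem 5 therefore holds for such algorithms with $r$ replaced by $r\lceil\log_2(2T)\rceil$. This covers every rule for deciding when to re-solve the UCB program.

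**Bandits with knapsacks.** The lower bound does not rely on $S$ being thin. For $r\le\sqrt T$, take $K=r+1$ and $G=1$. Keep only the tests, the idle arm, and the arms with $x_0=0$.

Each non-idle arm earns reward 1 and consumes $(1+b_{ji}w_j)/2$ of resource $j$, for each test $j$. The idle arm earns and consumes nothing, and every budget is $T/2$. This is contextual BwK with $n=2$, and the good arm earns $T$.

If the good arm is never played, then $N$ non-idle plays consume at least $\frac N2(1+\frac1{Mh})$ of some resource in $Z$. So, with probability at least $1/2$, the total regret is at least

$$\frac T{Mh+1}=\Omega\Big(\frac T{r\log T}\Big).$$

Total regret $\tilde O(\sqrt T)$ thus requires $\tilde\Omega(\sqrt T)$ batches, even with budgets proportional to $T$.

## 5. A matching algorithm

Say that a batch *surprises* component $j$ if it plays arms whose $j$th component is poorly known, relative to the length of the batch. The three factors in the second term of (1) come from three ways of limiting surprises.

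1. A component can be surprised only $\tilde O(n)$ times. With short batches, this gives the factor $1/r$.
2. If successive distributions are close in relative entropy, only a small part of a batch goes to unfamiliar arms. This gives the factor involving $\log m$.
3. A penalty that encourages moderate exploration of all components keeps the fraction of surprised components small. This gives the factor $T^{-1/q}$.

Throughout, let

$$\lambda=\log_2(1+2T),\qquad\Gamma=n\lambda,\qquad\gamma=\ln(6ndT/\delta),\qquad\beta=4\gamma\sqrt n .$$

Assume $r\ge23n\lambda^3$, and set

$$\rho=\min\Big\{\frac r{23n\lambda^3},\sqrt T\Big\}\ge1,\qquad\alpha=\frac{\ln m}\rho,\qquad\eta=\frac\Gamma{\ln m}.$$

Let $F=(f-\min f)/(\max f-\min f)$, with $F=0$ if $f$ is constant, and let $F^*=F(Vp^*)$.

### 5.1 Estimates

A batch is specified by a distribution $p$ and a real *nominal length* $N\ge0$. It consists of $\lceil N\rceil$ independent draws from $p$, cut off at the horizon. Let

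$$\Sigma_j(p)=\sum_ip_ib_{ji}b_{ji}^\top,\qquad A_j=I+\sum_{\text{earlier batches}}N\,\Sigma_j(p).$$

Let $\hat w_j$ be the ridge regression estimate, with parameter 1, from all earlier observations. Let $\hat V_{ji}$ be $b_{ji}\cdot\hat w_j$ clipped to $[0,1]$. Define

$$\omega_{ji}=\min\{1,\beta\|b_{ji}\|_{A_j^{-1}}\},\qquad\mathcal H=\{\tilde V\in[0,1]^{d\times m}:|\tilde V_{ji}-\hat V_{ji}|\le\omega_{ji}\ \text{for all }j,i\}.$$

The following properties hold however the batches are chosen. They are proved in Appendix B.

**Lemma 6.** *With probability at least $1-\delta$:*

1. *$V\in\mathcal H$ at the start of every batch;*
2. *$\|\sum_t(v_t-V\pi_t)\|_\infty\le\sqrt{\gamma T}$, where $\pi_t$ is the distribution used at time $t$.*

As in the UCB algorithm of Agrawal and Devanur, define

$$P=\{p:\tilde Vp\in S\text{ for some }\tilde V\in\mathcal H\},\qquad\bar F(p)=\max_{\tilde V\in\mathcal H}F(\tilde Vp).$$

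The set $\{\tilde Vp:\tilde V\in\mathcal H\}$ is a box whose endpoints are linear in $p$. Hence $P$ is compact and convex, and $\bar F$ is continuous and concave. When $V\in\mathcal H$, we have $p^*\in P$ and $\bar F(p^*)\ge F^*$.

We also need the linear functions

$$\omega_j(p)=\sum_ip_i\omega_{ji},\qquad\sigma_j(p)=\beta^{-2}\sum_ip_i\omega_{ji}^2 .$$

They satisfy $\omega_j(p)\le\beta\sqrt{\sigma_j(p)}\le1$ and $\sigma_j(p)\le\operatorname{tr}(A_j^{-1}\Sigma_j(p))$.

### 5.2 The algorithm

The quantity $N\sigma_j(p)$ measures how much a batch reveals about component $j$. We steer it toward 1 with the convex penalty

$$\psi(u)=(1-u)_++\rho\,(u-1)_+ .$$

It remains to weigh this penalty against the objective. No fixed weight works in our analysis, because slightly infeasible distributions can have value far above $F^*$. We therefore work in *runs*, and halve the weight $\nu$ of the objective after each run. A run ends only when it has earned enough surplus to pay for the next one.

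**Algorithm 1.** Start with $\nu=\Gamma$. At the start of each run, let $p_0$ be uniform and $N_0=0$. Data from earlier runs are kept. For $k=1,2,\dots$, until the horizon is reached:

1. Compute $P_k,\bar F_k,\omega_{kj},\sigma_{kj}$ from all data so far, and set
$$\bar N_k=\min\Big\{2N_{k-1}+1,\ \frac{1+N_1+\dots+N_{k-1}}{2\rho\Gamma}\Big\}.$$
2. For $N\in[0,\bar N_k]$, define
$$p(N)=\arg\min_{p\in P_k}\Big\{-\nu N\bar F_k(p)+\frac1d\sum_j\psi\big(N\sigma_{kj}(p)\big)+\eta D(p\|p_{k-1})\Big\},$$
$$C(N)=\eta D(p(N)\|p_{k-1})+\frac\rho d\sum_j\big(N\sigma_{kj}(p(N))-1\big)_+ .$$
3. Let $N_k$ be the least $N\in[0,\bar N_k]$ for which $D(p(N)\|p_{k-1})\ge\alpha$ or $C_1+\dots+C_{k-1}+C(N)\ge9\Gamma$. If there is none, let $N_k=\bar N_k$. Put $p_k=p(N_k)$ and $C_k=C(N_k)$.
4. Play the batch $(p_k,N_k)$. If $C_1+\dots+C_k\ge9\Gamma$, halve $\nu$ and start a new run.

If the program has no solution of finite value, or if $r-1$ batches end before the horizon, the algorithm finishes with one batch of uniform draws. The analysis shows that neither happens on the event of Lemma 6.

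On the distributions in $P_k$ supported within the support of $p_{k-1}$, the objective in step 2 is jointly continuous in $(N,p)$ and strictly convex in $p$. So $p(N)$ is unique, and $p(N)$ and $C(N)$ are continuous. Step 3 is therefore well defined, and

$$N_k>0\quad\Longrightarrow\quad D(p_k\|p_{k-1})\le\alpha\ \text{ and }\ C_1+\dots+C_k\le9\Gamma.\tag{4}$$

The algorithm does not use $q$.

**Theorem 7.** *Let $r\ge23n\lambda^3$. Algorithm 1 uses at most $r$ batches. With probability at least $1-\delta$, its regret satisfies (1) for all $q\in[2,\infty]$, and $R=\tilde O(n/\sqrt T)$ for all $q\in[1,2]$.*

### 5.3 Regret analysis

Assume the event of Lemma 6. Before any batch, the nominal lengths so far sum to at most $T-1$. Hence every $N_k\le T/(\rho\Gamma)$, and the total nominal length is at most $2T$. This includes the full nominal length of the last batch.

Write $u_{kj}=N_k\sigma_{kj}(p_k)$. A batch multiplies $\det A_j$ by at least $1+u_{kj}$, and $\det A_j$ never exceeds $(1+2T)^n=2^\Gamma$. Since $\min\{1,u\}\le\log_2(1+u)$,

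$$\sum_{\text{all batches}}\min\{1,u_{kj}\}\le\Gamma\qquad\text{for every }j.\tag{5}$$

In particular, $u_{kj}\ge1$ for at most $\Gamma$ batches.

The next lemma is the main step. Define the *deficit* of a batch as $\Delta_k=N_k(F^*-\bar F_k(p_k))$, which may be negative.

**Lemma 8.** *For every initial segment of a run, $\ \nu\sum_k\Delta_k+\sum_kC_k\le3\Gamma$.*

*Proof.* Put $u^*_{kj}=N_k\sigma_{kj}(p^*)$. The penalty in step 2 is a finite convex function on $\mathbb R^m$. By the sum rule for subgradients, there are $\theta_j\in\partial\psi(u_{kj})$ such that $p_k$ remains a minimizer when the penalty is replaced by $\frac1d\sum_j\theta_jN_k\sigma_{kj}(p)$. Lemma 1 with $p=p^*$ then gives

$$\nu\Delta_k+\eta D(p_k\|p_{k-1})\le\frac1d\sum_j\theta_j(u^*_{kj}-u_{kj})+\eta D(p^*\|p_{k-1})-\eta D(p^*\|p_k).\tag{6}$$

By induction $D(p^*\|p_k)$ is finite, so the next program has a solution of finite value.

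For $u,u^*\ge0$ and $\theta\in\partial\psi(u)$,

$$\theta(u^*-u)\le\min\{1,u\}-\rho(u-1)_++\big[(1+\rho)u^*\,\mathbb 1[u\ge1]-u^*\big].\tag{7}$$

This follows by checking three cases: $\theta=-1$ for $u<1$, $\ \theta\in[-1,\rho]$ for $u=1$, and $\theta=\rho$ for $u>1$.

We claim that for each $j$ the bracketed terms sum to at most 1. The numbers $\sigma_{kj}(p^*)$ are at most 1 and nonincreasing in $k$. The choice of $\bar N_k$ therefore gives

$$(1+\rho)u^*_{kj}\le\frac{(1+N_1+\dots+N_{k-1})\,\sigma_{kj}(p^*)}\Gamma\le\frac1\Gamma\Big(1+\sum_{k'<k}u^*_{k'j}\Big).$$

At most $\Gamma$ indices have $u_{kj}\ge1$. Their terms $(1+\rho)u^*_{kj}$ thus total at most $1+\sum_ku^*_{kj}$, which proves the claim.

Substitute (7) into (6) and sum over $k$. By (5), the claim, and $\eta D(p^*\|p_0)\le\eta\ln m=\Gamma$,

$$\nu\sum_k\Delta_k+\sum_kC_k\le\Gamma+1+\Gamma\le3\Gamma.\qquad∎$$

**Lemma 9.** *There are at most $\lambda$ runs and at most $r_0:=22\rho n\lambda^3\le r-1$ batches. After every batch, the sum of all deficits so far is at most 3.*

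*Proof.* By Lemma 8, a completed run with weight $\nu$ has total deficit at most $-6\Gamma/\nu$. Any initial segment of the next run has total deficit at most $3\Gamma/(\nu/2)=6\Gamma/\nu$. So the overall deficit is at most 3 during the first run, and at most 0 afterwards.

The total deficit of a run is at least $-2T$, so a completed run has $\nu\ge3\Gamma/T$. Since $\nu$ starts at $\Gamma$, there are at most $\lambda$ runs.

Within a run, every batch except the last is of one of three kinds.

- It has $D(p_k\|p_{k-1})\ge\alpha$. Then $C_k\ge\Gamma/\rho$, so there are at most $9\rho$ such batches.
- Its length is the second term in $\bar N_k$. It then multiplies $1+N_1+\dots+N_{k-1}$ by $1+1/(2\rho\Gamma)$, so there are at most $2\rho\Gamma\lambda$ such batches. These also satisfy $N_k\ge N_{k-1}$.
- It has $N_k+1=2(N_{k-1}+1)$. At most $\lambda$ of these occur in any stretch without a batch of the first kind, so there are at most $(9\rho+1)\lambda$.

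A run therefore has at most $22\rho n\lambda^2$ batches. ∎

It remains to bound the accumulated estimation error $e_j=\sum N_k\,\omega_{kj}(p_k)$, where the sum is over all batches. Let $\zeta^2=\min\{2,\alpha\}$.

**Lemma 10.** *For every $j$, $\ e_j\le3\Gamma+11\beta\sqrt{T\Gamma}+z_j$, where $z\ge0$ satisfies*

$$|z|_\infty\le\frac{T\zeta^2}\rho,\qquad|z|_2^2\le\frac{18\,T\zeta^2\beta^2\Gamma\lambda}{\rho^2}.$$

*Proof.* Fix $j$. A batch with $u_{kj}\le2$ contributes at most

$$\beta\sqrt{N_ku_{kj}}\le\beta\sqrt{2N_k\min\{1,u_{kj}\}}.$$

By (5) and Cauchy–Schwarz, these contributions total at most $2\beta\sqrt{T\Gamma}$.

There are at most $\Gamma$ other batches, and each has $N_k>0$. For one of them, let $a_i\in[0,1]$ be the current widths $\omega_{ji}$, and put

$$\mu(p)=\Big(\sum_ip_ia_i^2\Big)^{1/2}=\beta\sqrt{\sigma_{kj}(p)}.$$

By (2) and (4), $\|\sqrt{p_k}-\sqrt{p_{k-1}}\|_2\le\zeta$. Write

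$$p_{k,i}=\sqrt{p_{k,i}}\sqrt{p_{k-1,i}}+\sqrt{p_{k,i}}\big(\sqrt{p_{k,i}}-\sqrt{p_{k-1,i}}\big).$$

Cauchy–Schwarz and the triangle inequality give, respectively,

$$\omega_{kj}(p_k)\le\mu(p_{k-1})+\zeta\mu(p_k),\qquad\mu(p_k)\le\mu(p_{k-1})+\zeta .$$

Since $1+\zeta\le3$, it follows that

$$\omega_{kj}(p_k)\le3\mu(p_{k-1})+\zeta\min\{\zeta,\mu(p_k)\}.\tag{8}$$

The first term is small because $p_{k-1}$ has just been played. If $A$ and $A'$ are the values of $A_j$ before and after batch $k-1$, then

$$N_{k-1}\,\mu(p_{k-1})^2\le\beta^2\operatorname{tr}\big(A'^{-1}(A'-A)\big)\le\beta^2\ln\frac{\det A'}{\det A}.$$

For $k=1$ the left side is zero. The logarithms sum to at most $\Gamma$ over all batches. Also $N_k\,\mu(p_{k-1})\le1+2N_{k-1}\,\mu(p_{k-1})$. By Cauchy–Schwarz, the first term of (8) contributes at most $3\Gamma+6\beta\sqrt{2T\Gamma}$ to $e_j$.

Let $z_j$ be the contribution of the second term of (8). This gives the stated bound on $e_j$. Now $z_j$ has at most $\Gamma$ summands, each at most $T\zeta^2/(\rho\Gamma)$, which bounds $|z|_\infty$. Moreover,

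$$z_j^2\le\Gamma\sum_{k:\,u_{kj}>2}N_k\,\zeta^2\beta^2u_{kj}\le\frac{2T\zeta^2\beta^2}\rho\sum_k(u_{kj}-1)_+ .$$

By (4), each run has $\frac1d\sum_{k,j}(u_{kj}-1)_+\le9\Gamma/\rho$. Averaging over $j$ and summing over at most $\lambda$ runs bounds $|z|_2^2$. ∎

*Proof of Theorem 7.* For a time $t$ in batch $k$, the definitions of $P_k$ and $\bar F_k$ provide a point $x_t\in S$ and a point $x'_t$ with $F(x'_t)=\bar F_k(p_k)$. Both differ from $Vp_k$ by at most $2\omega_{kj}(p_k)$ in component $j$. Let $\bar x$ and $\bar x'$ be their averages over time.

By convexity, $\bar x\in S$. Rounding adds at most one play per batch. Cutting off the last batch gives a deficit between two of the partial sums bounded in Lemma 9. Concavity therefore gives

$$F(\bar x')\ge F^*-(3+r_0)/T.$$

By Lemma 6, both $\bar x$ and $\bar x'$ differ from $\bar v$ by at most $2(e_j+r_0)/T+\sqrt{\gamma/T}$ in component $j$. Since $\max f-\min f\le L\|\mathbf 1_d\|_q$,

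$$R\le\frac{3+3r_0+2|e|_q}T+\sqrt{\frac\gamma T}\le\tilde O\Big(\frac n{\sqrt T}\Big)+\frac{2|z|_q}T .$$

The last step uses Lemma 10 and $\rho\le\sqrt T$.

For $q\le2$, we have $|z|_q\le|z|_2=\tilde O(n\sqrt T)$. For $q\ge2$, the inequality $|z|_q\le|z|_\infty^{1-2/q}|z|_2^{2/q}$ gives

$$\frac{|z|_q}T\le\frac1\rho\Big(\frac{18\beta^2\Gamma\lambda}T\Big)^{1/q}\min\Big\{2,\frac{\ln m}\rho\Big\}^{1-1/q}.$$

If $\rho=r/(23n\lambda^3)$, this proves (1). If $\rho=\sqrt T$, then $|z|_q\le|z|_\infty\le2\sqrt T$, and the first term of (1) suffices. ∎

**Implementability.** For each value of $N$, step 2 is a convex program over the feasible set of the original UCB algorithm, and step 3 is a one-dimensional search. Theorem 7 assumes exact solutions. It bounds the number of batches, and we make no claim about running time.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.
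- S. Agrawal and N. R. Devanur. 2014. Bandits with concave rewards and convex knapsacks. *EC*. arXiv:1402.5758.
- M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco. 2024. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. 2013. Online learning with switching costs and other adaptive adversaries. *NIPS*.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett and M. I. Jordan. 2021. Parallelizing contextual bandits. arXiv:2105.10590.
- G. Chen and M. Teboulle. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3.
- I. Csiszár. 1975. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. 2019. Batched multi-armed bandits problem. *NeurIPS*. arXiv:1904.01763.
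- N. Haghtalab, O. Montasser and M. Qiao. 2025. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.
- Y. Han, Z. Zhou, Z. Zhou, J. Blanchet, P. W. Glynn and Y. Ye. 2020. Sequential batch learning in finite-action linear contextual bandits. arXiv preprint.
- Z. Lyu and Z. Huang. 2026. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
- N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- C. H. Papadimitriou and M. Sipser. 1984. Communication complexity. *J. Comput. Syst. Sci.* 28.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. 2016. Batched bandit problems. *Ann. Statist.* 44.
- Y. Ruan, J. Yang and Y. Zhou. 2021. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*. arXiv:2007.01980.
- D. Simchi-Levi, Y. Xu and J. Zhao. 2019. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.
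- J. A. Tropp. 2011. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- D. Zuckerman. 1997. Randomness-optimal oblivious sampling. *Random Struct. Algorithms* 11.

## Appendix A. Preliminaries

*Proof of Lemma 1.* We may assume $D(p\|p')<\infty$. Let $\Phi=\Lambda+\eta D(\cdot\|p')$ and $p_\epsilon=(1-\epsilon)p^++\epsilon p$. Expanding the logarithms gives

$$(1-\epsilon)D(p^+\|p')+\epsilon D(p\|p')=D(p_\epsilon\|p')+(1-\epsilon)D(p^+\|p_\epsilon)+\epsilon D(p\|p_\epsilon).$$

By minimality of $p^+$ and convexity of $\Lambda$,

$$\Phi(p^+)\le\Phi(p_\epsilon)\le(1-\epsilon)\Phi(p^+)+\epsilon\Phi(p)-\epsilon\eta D(p\|p_\epsilon).$$

Thus $\Phi(p^+)+\eta D(p\|p_\epsilon)\le\Phi(p)$. Let $\epsilon\to0$ and use the lower semicontinuity of $D$. ∎

## Appendix B. Estimates

*Proof of Lemma 6.* Fix $j$, and let $b_t$ be the $j$th context of the arm played at time $t$. Put $X_t=b_tb_t^\top$ and $B_t=I+\sum_{s\le t}X_s$.

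The noise $v_{t,j}-b_t\cdot w_j$ is conditionally $\frac12$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta'$, the ridge estimate satisfies

$$\|\hat w_j-w_j\|_{B_t}\le\tfrac12\sqrt{\ln\det B_t+2\ln(1/\delta')}+\|w_j\|_2\qquad\text{for all }t.$$

With $\delta'=\delta/(3d)$, the right side is at most $2\sqrt{n\gamma}$.

Next we compare $B_t$ with $A_j$. Given the past, $X_t$ has mean $\Sigma_j(\pi_t)$, and $0\preceq X_t\preceq I$. So $e^{-X_t}\preceq I-X_t/2$, and

$$\log\mathbb E_{t-1}e^{-X_t}\preceq-\tfrac12\Sigma_j(\pi_t).$$

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}$ for a fixed symmetric matrix $Y$ and a random symmetric matrix $X$ (see Tropp 2011). Hence

$$\operatorname{tr}\exp\sum_{s\le t}\big(\tfrac12\Sigma_j(\pi_s)-X_s\big)$$

is a nonnegative supermartingale starting at $n$. By the maximal inequality, it stays below $3nd/\delta\le e^\gamma$ with probability at least $1-\delta/(3d)$.

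A completed batch is at least as long as its nominal length. So on this event, at the start of a batch that follows $t$ plays,

$$A_j\preceq I+\sum_{s\le t}\Sigma_j(\pi_s)\preceq(1+2\gamma)I+2\sum_{s\le t}X_s\preceq3\gamma B_t .$$

On both events, for every arm $i$,

$$|b_{ji}\cdot(\hat w_j-w_j)|\le2\sqrt{n\gamma}\,\sqrt{3\gamma}\,\|b_{ji}\|_{A_j^{-1}}\le\beta\|b_{ji}\|_{A_j^{-1}}.$$

Clipping does not increase the error and makes it at most 1. This gives property 1 for component $j$.

By the Azuma–Hoeffding inequality, property 2 fails in component $j$ with probability at most $2e^{-2\gamma}\le\delta/(3d)$. A union bound over the three events and the $d$ components completes the proof. ∎
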